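# One Random Expert Matrix Can Replace the Instruments in Estimating a Spatial Weight Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight matrix of a spatial lag model can be written as a multiple of a known "expert" matrix plus an unknown adjustment. Existing estimators of the adjustment rely on instruments or on restrictions on the dependence among shocks. We show that both can be dropped when the expert matrix is a single, time-invariant draw of a network with independent directed links. Each of $N$ units has about $k\gtrsim\log N$ links, drawn with comparable probabilities from a known pool of $m$ units. We require an expert coefficient bounded away from zero, a stable system with bounded column sums, and shocks that do not respond to the draw. The shocks are otherwise arbitrary, subject to a leverage bound that can be checked in the data. From $T$ periods of outcomes alone, with $k\log N\ll T\ll m$ and known link probabilities, a polynomial-time estimator recovers every entry of the adjustment with error $O(\sqrt{k\log N/T}+T/m)$. The adjustment may be asymmetric, cyclic, dense and dependent on the shocks. For sparse adjustments, stratified assignment and nondegenerate Gaussian shocks with bounded variances and unknown correlations, the minimax rate is $\min\{1,\sqrt{k\log N/(T\wedge m)}\}$. Weaker bounds cover unknown link probabilities and stratified undirected links.

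*Key words and phrases.* Spatial weight matrix; sparse adjustment; correlated effects; random network; leverage; minimax rate.

## 1 Introduction

The outcomes of two units can move together because one affects the other, or because their shocks are correlated. Telling these apart is the basic difficulty of spatial econometrics (Manski, 1993; Gibbons and Overman, 2012). It is hardest when the spatial weight matrix is itself unknown.

Lam and Souza (2020) model the weight matrix as a combination of known expert matrices plus a sparse adjustment $A$, which they estimate from a panel of $N$ units over $T$ periods. Their theory needs instruments whose $N\times N$ covariance with the outcomes has full rank (their Assumption R4). In effect, every unit needs its own exogenous time series. Covariates common to all units, such as the asset pricing factors in their application, cannot supply this. They also need stationary, weakly correlated errors and $o(N^{1/2})$ sizeable adjustments in total. Without an expert matrix they allow order $N$ adjustments, but $N$ must then grow more slowly than $T^{1/2}$.

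Other work on unknown or mismeasured networks also draws on exogenous covariates or instruments. See Ahrens and Bhattacharjee (2015), Chernozhukov et al. (2021), de Paula et al. (2025), Juodis et al. (2026) and Li et al. (2026). Methods that use outcomes alone restrict the shocks instead. Bhattacharjee and Jensen-Butler (2013) take uncorrelated shocks and a symmetric weight matrix. Khorasani et al. (2026) allow cycles and a bounded number of latent confounders in a Gaussian model. Graham (2008) and Zeng (2026) use covariance restrictions to estimate a scalar peer effect in known groups.

This paper shows that the expert matrix can do the work of the instruments. Suppose its links were formed independently of each other, conditionally on the shocks, as in an experiment or a dyadic model of link formation. A unit's random peers feed a recognizable signal into its outcome. Following that signal through the panel reveals whom the unit affects, including through links that are unobserved and self-selected. One draw of the links is enough.

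Our results assume at least order $\log N$ links per unit, an expert coefficient bounded away from zero, stability, bounded column sums and bounded leverage. Under these conditions:

1. Every entry of $A$ can be estimated without covariates, sparsity or a model for the shocks (Theorems 1 and 2). With order $\log N$ links per unit and pools of size $m$, consistency requires only $(\log N)^2\ll T\ll m$, and the link probabilities may be unknown.
2. For sparse $A$, stratified assignment and Gaussian shocks, we determine the minimax rate (Theorem 3). When $T\le m$, unknown correlation among the shocks costs only a constant factor relative to independent shocks. Periods beyond $m$ do not improve the rate.

We know of no earlier consistent estimator of an unknown weight matrix that uses neither instruments nor a model for the dependence among shocks. The closest use of a randomized network is by Chan et al. (2026), who instrument a second, endogenous network with it. They observe both networks, use exogenous covariates, and estimate finitely many coefficients. Here the second network is unobserved and is the object of estimation. Our assumptions do not nest those of Lam and Souza, whose expert matrices may all be deterministic.

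Several ingredients are borrowed. Our internal instrument is a shift-share variable with exogenous shares (Goldsmith-Pinkham et al., 2020), recentered as in Borusyak and Hull (2023). Like the instrument of Gabaix and Koijen (2024), it is built from outcomes. Medians of instrumental variable estimates appear in Han (2008), and our blocks follow the median-of-means device (Lugosi and Mendelson, 2019). Wang and Leng (2016) exploit the dominant diagonal of a projection matrix, and Jochmans (2023) uses networks with one unit's links deleted. Identification through a mechanism drawn independently of its input goes back at least to Janzing et al. (2010).

Section 2 gives the model and the estimators, Section 3 the assumptions and results, and Section 4 the algorithm. Section 5 concludes, and the proofs follow it.

## 2 Model and Motivation

Consider

$$y_t=Wy_t+\epsilon_t,\qquad W=A+\delta W_0,\qquad t=1,\dots,T. \tag{2.1}$$

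We observe $W_0$ and the $N\times T$ matrix $Y=(y_1,\dots,y_T)$. With $E=(\epsilon_1,\dots,\epsilon_T)$ and $\Pi=(I-W)^{-1}$, the reduced form is $Y=\Pi E$. The fixed effects and covariates of Lam and Souza's model are absorbed in $\epsilon_t$. Further deterministic expert matrices, such as inverse distances, are absorbed in $A$ and need not be known.

Unit $i$ has a known *pool* $S_i$ of $m$ units. This could be its school, its $m$ nearest neighbors, or the whole population. Let $\xi_{il}\in\{0,1\}$ indicate that $l\in S_i\setminus\{i\}$ is a peer of $i$, and let $d_i=\sum_l\xi_{il}$. Row $i$ of $W_0$ is $w_i^\top=(\xi_{i1},\dots,\xi_{iN})/d_i$, or zero if $d_i=0$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for the $i$th coordinate vector. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_F$ is the Frobenius norm.

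### 2.1 Instruments from the expert matrix

The peers of $i$ reach unit $j$ through $i$ with total weight $\delta\Pi_{ji}$. We would like to measure this by comparing how $j$ co-moves with the peers of $i$ and with the rest of the pool. There are two obstacles. Common factors produce chance correlations much larger than the signal. Also, a few peers of $i$ may be closely related to $j$ for other reasons.

For the first obstacle, let $P_i$ be the diagonal indicator matrix of $S_i$, and measure co-movement by

$$Q_i=Y(Y^\top P_iY)^{-1}Y^\top. \tag{2.2}$$

This matrix is positive semidefinite and satisfies

$$Q_iP_iY=Y,\qquad Q_iP_iQ_i=Q_i,\qquad \operatorname{tr}(P_iQ_i)=T. \tag{2.3}$$

Its diagonal entries are the *leverages*, which average $T/m$ over the pool. Since $\sum_{l\in S_i}(Q_i)_{jl}^2=(Q_i)_{jj}$, a typical entry is smaller than a typical leverage by a factor $\sqrt T$. This is an algebraic fact and holds under any dependence.

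For the second obstacle, give each unit an independent uniform label in $\{1,\dots,B\}$, where $B\asymp\log N$. Choose working link probabilities $\tilde p_{il}$. Let $z_{ib}\in\mathbb R^N$ have $l$th entry $\xi_{il}-\tilde p_{il}$ if $l$ has label $b$, and zero otherwise. Define

$$\widehat R_{ji}=\operatorname*{median}_{1\le b\le B}\ \frac{e_j^\top Q_iz_{ib}}{w_i^\top Q_iz_{ib}},\qquad \widehat\Gamma e_i=\frac{\widehat Re_i}{1-w_i^\top\widehat Re_i}. \tag{2.4}$$

Each ratio in the median is an instrumental variable regression of the outcome of $j$ on the spatial lag of $i$. The second formula corrects for feedback from $i$ to its own peers. The target of $\widehat\Gamma$ is the matrix $\Gamma$ with columns

$$\Gamma e_i=\delta(I-Q_iP_i)\Pi e_i. \tag{2.5}$$

### 2.2 Estimators of the adjustment matrix

Put $\Psi=\delta\Pi$ and $X=(I-A)/\delta$, so that $\Psi(X-W_0)=I$. Start from $\widehat\Psi^{(0)}=\widehat\Gamma$. Following Cai et al. (2011), let column $j$ of $\widehat X^{(r)}$ solve the linear program

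$$\min_x\|x\|_1\quad\text{subject to}\quad\big\|\widehat\Psi^{(r)}(x-W_0e_j)-e_j\big\|_\infty\le\lambda_r. \tag{2.6}$$

Since $A$ has zero diagonal, we set

$$\widehat\delta^{(r)}=N/\operatorname{tr}\widehat X^{(r)},\qquad\widehat A^{(r)}=I-\widehat\delta^{(r)}\widehat X^{(r)}. \tag{2.7}$$

For sparse $A$, the projection in (2.5) can be undone by iterating with

$$\widehat\Psi^{(r+1)}e_i=\widehat\Gamma e_i+Q_iP_i\big(\widehat X^{(r)}-W_0\big)^{-1}e_i. \tag{2.8}$$

Any quantity left undefined by these formulas is set to zero.

## 3 Properties of the Estimators

### 3.1 Assumptions

Fix a constant $K\ge4$ and an integer $s\ge0$. Unless stated otherwise, the shock matrix $E$ is held fixed, and probabilities refer to the links and labels. Random shocks are covered by conditioning on them.

**M1. (Random links)** The $\xi_{il}$ are independent Bernoulli variables with means $p_{il}$. For $l\in S_i\setminus\{i\}$, we have $k/(Km)\le p_{il}\le Kk/m$ and $0\le\tilde p_{il}\le Kk/m$. For other $l$, both vanish. The $\tilde p_{il}$ do not depend on the links.

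**M2. (Adjustment)** The matrix $A$ has zero diagonal. Its $i$th row may depend on the links of unit $i$, but on no other links. That row differs in at most $s$ positions from row $i$ of a fixed matrix $\bar A$ with $\|\bar A\|_\infty\le1$.

**M3. (Relevance and stability)** The constant $\delta$ satisfies $|\delta|\ge1/K$, and $\|A\|_\infty+|\delta|\le1-1/K$ for every realization of the links.

Set $B=\lceil16(s+12)\log N\rceil$ and

$$\chi=\frac mk\max_{i,l}|p_{il}-\tilde p_{il}|,\qquad \tau=\sqrt{\frac{k\log N}{T}}+\frac{\chi k}{\sqrt T},\qquad h=\frac{KT}{m}. \tag{3.1}$$

**R1. (Rates)** For a sufficiently small $c=c(K,s)>0$, we have $\log N\le ck$, $\tau\le c$ and $T\le cm$.

Our bounds hold on the event $\mathcal E=\mathcal E_1(K)\cap\mathcal E_2(K)$, defined as follows.

- On $\mathcal E_1(K)$, the column sums $\|A\|_1$, $\|W_0\|_1$ and $\|\Pi\|_1$ are at most $K$.
- On $\mathcal E_2(K)$, every $Q_i$ exists and $\max_{i,j}(Q_i)_{jj}\le KT/m$.

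We call the design *stratified* if the units are partitioned into strata of size $m$, the pool $S_i$ is the stratum of $i$, and $p_{il}=\tilde p_{il}=k/m$ for distinct units in the same stratum.

#### 3.1.1 Explanations for the assumptions

Because $E$ is held fixed, both $\bar A$ and the link probabilities may depend on the shocks in any way. Assumption M1 therefore allows unobserved homophily of bounded strength within a pool. Known probabilities give $\chi=0$. With unknown probabilities we may take $\tilde p=0$, so that $\chi\le K$ and $\tau=O(k/\sqrt T)$.

What M1 excludes is any response of the shocks to the realized links. In particular, $\epsilon_t$ cannot contain contextual effects through $W_0$, or lagged outcomes.

Assumption M2 allows any number of hidden links in $\bar A$. In addition, each unit may drop or add $s$ links after seeing its peers. Experiments suggest that such responses matter (Carrell et al., 2013).

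The condition $T\le cm$ can be met by discarding periods. Bounded column sums are standard in spatial econometrics. The event $\mathcal E_2$ is observable, and it is the only other restriction on the shocks. The next result gives primitive conditions for both events.

**Proposition 1.** *Assume M1–M3 and R1. There is a constant $K'$, depending only on $K$, for which the following hold.*

*(a) If the design is stratified and $\|A\|_1+|\delta|\le1-1/K$, then $\mathbb P(\mathcal E_1(K'))\ge1-1/N$.*

*(b) Let $E=V+U$, where the rows of $V$ have squared norm at most $KT$. Let $U$ be independent of $(V,W)$, with independent $N(0,\sigma_0^2)$ entries and $1/K\le\sigma_0^2\le K$. Then $\mathbb P(\mathcal E_1(K)\setminus\mathcal E_2(K'))\le1/N$, where the probability includes $U$.*

*(c) Let $m=N$, and let $E$ have rank $T$. If the diagonal of $E(E^\top E)^{-1}E^\top$ is at most $KT/N$, then $\mathcal E_1(K)\subset\mathcal E_2(K')$.*

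In (b), $V$ may contain fixed effects, omitted covariates, structural breaks and any number of common or local factors. The condition in (c) is the incoherence condition of Candès and Recht (2009). Enlarging $K$ preserves M1–M3.

#### 3.1.2 Identification of the model

For a given realization of $W_0$, nothing is identified. Any pair $(A',\delta')$ reproduces the data with shocks $E'=(I-A'-\delta'W_0)Y$. However, this $E'$ is in general a function of the links, which M1 excludes. Our results say that for each fixed shock matrix, few draws of the links are misleading.

### 3.2 Main results

We begin with the responses of the outcomes to each unit.

**Theorem 1.** *Assume M1–M3 and R1. There is $C_1=C_1(K,s)$ such that, outside an event of probability at most $1/N$, the following hold on $\mathcal E$:*

$$\|\widehat\Gamma-\Gamma\|_{\max}\le C_1\tau,\qquad\|\widehat\Gamma-\delta\Pi\|_{\max}\le C_1\tau+Kh.$$

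**Theorem 2 (Recovery of the adjustment).** *Assume M1–M3 and R1, and take $\lambda_r=2K^2(2C_1\tau+2^{-r}Kh)$. There are $C,c'>0$, depending only on $K$ and $s$, such that the following hold on $\mathcal E$, outside an event of probability at most $1/N$.*

*(i) Without any sparsity,*

$$\|\widehat A^{(0)}-A\|_{\max}+|\widehat\delta^{(0)}-\delta|\le C(\tau+T/m).$$

*(ii) If each column of $A$ has at most $n\ge1$ non-zero entries and $n(\tau+T/m)\le c'$, then for $r=\lceil\log_2T\rceil$,*

$$\|\widehat A^{(r)}-A\|_{\max}+|\widehat\delta^{(r)}-\delta|\le C\tau.$$

Selection follows at once. Let $\omega$ be either bound, and set to zero all estimated entries of magnitude at most $\omega$. No false link remains, and every link with $|A_{ij}|>2\omega$ is retained with the correct direction and sign. The number of adjustments may be of order $N$, with $T$ only a power of $\log N$.

We next show that the rate is optimal. For fixed $n\ge1$, let $\mathcal P$ be the set of triples $(A,\delta,\Sigma)$ such that:

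- $A$ is non-random, has zero diagonal, and has at most $n$ non-zero entries in each row and column;
- $|\delta|\ge1/K$ and $\max(\|A\|_1,\|A\|_\infty)+|\delta|\le1-1/K$;
- $\Sigma\succeq I/K$ and $\max_j\Sigma_{jj}\le K$.

The largest eigenvalue of $\Sigma$ may be of order $N$.

**Theorem 3 (Minimax rate).** *Let the design be stratified. Let the $\epsilon_t$ be independent $N(0,\Sigma)$ vectors, independent of the links. If $C\log N\le k\le m$ for a sufficiently large $C=C(K,n)$, then for all $T\ge1$,*

$$\inf_{\widehat A}\ \sup_{\mathcal P}\ \mathbb E\|\widehat A-A\|_{\max}\ \asymp\ \min\left\{1,\sqrt{\frac{k\log N}{T\wedge m}}\right\}.$$

*The infimum is over all estimators based on $(Y,W_0)$, and the expectation includes the links. The implied constants depend only on $K$ and $n$. The upper bound is attained in polynomial time. The lower bound holds even if $\delta$ is known, and for $T\le m$ it holds even if $\Sigma$ is known to be diagonal.*

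Within this range of $k$, uniformly consistent estimation is therefore possible exactly when $k\log N=o(T\wedge m)$. Adding random links beyond order $\log N$ makes the problem harder, because each peer then carries less weight.

Finally, consider undirected links. Peers now reflect the outcome of $i$ back into the system, which adds a multiple of $Q_ie_i$ to the numerators in (2.4). A trace correction removes it. Define

$$\widetilde R_{ji}=\frac{mB}{(1-k/m)T}\operatorname*{median}_{b}\ e_j^\top Q_iz_{ib},\qquad\widehat\Gamma_{ji}=\widetilde R_{ji}-\frac{(Q_i)_{ji}}{2T}\sum_{l\in S_i}\widetilde R_{ll}. \tag{3.2}$$

**Theorem 4 (Undirected links).** *Modify the stratified design so that $\xi_{il}=\xi_{li}$, independently over unordered pairs, and let $W_0=(\xi_{il})/k$. Suppose that $A$ has zero diagonal and does not depend on the links, that $|\delta|\ge1/K$, and that $\max(\|A\|_1,\|A\|_\infty)+|\delta|\le1-1/K$. Take $s=0$, use (3.2) in place of (2.4), and replace $\tau$ everywhere by*

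$$\tau_u=\sqrt{k\log N/T}+\sqrt{\log N/k}.$$

*Then, under R1, the conclusions of Theorems 1 and 2 hold.*

The adjustment may still be asymmetric. We do not claim that $\tau_u$ is optimal.

## 4 Practical Implementation

The estimator is computed as follows.

1. Compute $Q_i$ for each distinct pool, and inspect $(m/T)\max_{i,j}(Q_i)_{jj}$. The theory requires this number to be bounded.
2. Draw the labels and compute $\widehat\Gamma$ from (2.4), or from (3.2) for undirected links.
3. Solve the $N$ linear programs (2.6).
4. For sparse $A$, update by (2.8) and repeat step 3, for $\lceil\log_2T\rceil$ rounds.
5. Report (2.7), thresholded if selection is wanted.

Step 4 is unnecessary when $T^3\le m^2k\log N$, since then $T/m\le\tau$. No step estimates the number of factors or the covariance of the shocks. The tuning parameters depend on $K$ and $s$. Our constants are not optimized, and we have not studied finite-sample performance.

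## 5 Conclusion

An expert matrix with independently formed links carries information about the rest of the network. Under stability and bounded leverage, one draw of such a matrix allows the adjustment to be estimated from outcomes alone, whatever the correlation among the shocks. Bounded numbers of links, assignment to complete groups, limit distributions, and the sharp rate for undirected links remain open.

## Supplementary Material: Proofs

Constants $C$ and the notation $O(\cdot)$ depend only on $K$ and $s$. The constant $c$ in R1 is taken small relative to them. Assumption R1 implies that $N$ is large, that $m\ge k\log N\ge(\log N)^2$, and that $p_{il}\le1/2$.

If $Q$ has the form (2.2) with pool indicator $P$, and its diagonal is at most $h$, then (2.3) gives

$$\|Q\|_{\max}\le h,\qquad\|PQx\|^2=x^\top Qx\le h\|x\|_1^2. \tag{S.1}$$

### S.1 Deleting the links of one unit

The matrix $Q_i$ depends on the links that we use as instruments. The following identity describes this dependence exactly.

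**Lemma 1.** *Let $I-W^\circ$ be invertible, and put $\Delta=W-W^\circ$, $\Pi^\circ=(I-W^\circ)^{-1}$ and $Y^\circ=\Pi^\circ E$. Fix a pool with indicator $P$. Suppose that $Q$ exists with diagonal at most $h\le1/(64K^2)$, and that*

$$\Pi^\circ\Delta=g_1u_1^\top+g_2u_2^\top,\qquad\|g_r\|\le2K,\quad\|u_r\|_1\le1.$$

*Then the matrix $Q^\circ$ formed from $Y^\circ$ exists and has diagonal at most $100K^2h$. With the orthogonal projection $J^\circ=P-PQ^\circ P$, every $z$ with $Pz=z$ satisfies*

$$Qz=Q^\circ z+(I-QP)\Pi\Delta Q^\circ z+Q\Delta^\top\Pi^{\circ\top}J^\circ z. \tag{S.2}$$

*Proof.* The resolvent identity gives

$$Y-Y^\circ=\Pi\Delta Y^\circ=\Pi^\circ\Delta Y.$$

Multiplying $E$ on the right by an invertible matrix changes neither $Q$ nor $Q^\circ$, so we may assume $Y^\top PY=I$. The rows of $Y$ then have norm at most $\sqrt h$, and $\|Y-Y^\circ\|\le4K\sqrt h\le1/2$. Thus the smallest singular value of $PY^\circ$ is at least $1/2$, and the rows of $Y^\circ$ have norm at most $5K\sqrt h$. This proves the first claim.

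From $(I-QP)Y=0$ we get $(I-QP)Y^\circ=-(I-QP)\Pi\Delta Y^\circ$, and hence

$$(I-QP)Q^\circ=-(I-QP)\Pi\Delta Q^\circ.$$

From $J^\circ Y^\circ=0$ we get $J^\circ Y=J^\circ\Pi^\circ\Delta Y$, and hence

$$QJ^\circ=Q\Delta^\top\Pi^{\circ\top}J^\circ.$$

Substitute both in $QP-Q^\circ P=QJ^\circ-(I-QP)Q^\circ P$. ∎

### S.2 Sums over blocks

Put

$$\kappa=\frac1{2(s+12)},\qquad\sigma=\frac{\sqrt{kB}+\chi k}{B\sqrt m},\qquad\nu=\frac T{mB}.$$

Then $\kappa B\ge8\log N$, and

$$\sigma\sqrt h\le C\tau\nu,\qquad \frac h{\sqrt{kB}}\le C\nu\sqrt{\frac{\log N}k}. \tag{S.3}$$

**Lemma 2.** *Let $Z_1,\dots,Z_B$ be adapted to a filtration $(\mathcal F_b)$, and let $v>0$. The probability that $\sum_b\mathbb E(Z_b^2\mid\mathcal F_{b-1})\le v$ while $Z_b^2>4v/(\kappa B)$ for more than $\kappa B$ indices is at most $N^{-4}$.*

*Proof.* Let $1_b$ indicate $Z_b^2>4v/(\kappa B)$, and let $\pi_b=\mathbb E(1_b\mid\mathcal F_{b-1})$. Successive conditioning shows that $\exp\{\sum_b1_b-(e-1)\sum_b\pi_b\}$ has mean at most one. On the event in question, Markov's inequality gives $\sum_b\pi_b\le\kappa B/4$. The exponential then exceeds $e^{\kappa B/2}\ge N^4$. ∎

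Fix a unit $i$ and drop its index from $S_i$, $P_i$, $d_i$ and $z_{ib}$. Write $\xi$, $p$ and $\tilde p$ for the $i$th rows, viewed as column vectors.

**Lemma 3.** *Let the vector $x$ and the matrix $M$ be fixed, with $|M_{ll}|\le\alpha$ and $\|PMe_l\|\le\beta$ for $l\in S$. Each of the following fails with probability at most $CN^{-4}$.*

*(a) $k/(4K)\le d\le2Kk$.*

*(b) $|x^\top z_b|\le C\sigma\|Px\|$ for all but $\kappa B$ indices $b$.*

*(c) For all but $4\kappa B$ indices $b$,*

$$\Big|z_b^\top M\xi-\frac1B\sum_lp_l(1-p_l)M_{ll}\Big|\le C\big(\alpha\sqrt{k/B}+\beta k\sigma\big).$$

*Proof.* Part (a) is Chernoff's bound.

Let $I_b$ be the set of members of $S$ with label $b$. For fixed numbers $|t_l|\le1$, Bernstein's inequality gives, outside probability $CN^{-4}$,

$$\max_b\Big|\sum_{l\in I_b}t_l-\frac1B\sum_{l\in S}t_l\Big|\le C\Big(\sqrt{m\log N/B}+\log N\Big)\le C\sqrt m.$$

Taking $t_l=1$ gives $|I_b|\le Cm/B$. A second application shows that $\sum_{l\in I_b}p_l(1-p_l)M_{ll}$ is within $C\alpha k/\sqrt m\le C\alpha\sqrt{k/B}$ of the centering term in (c). Condition on labels with these two properties.

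For (b), the variables $x^\top z_b$ are independent. Bounding their variances and squared means separately,

$$\sum_b\mathbb E(x^\top z_b)^2\le\|Px\|^2\Big(\frac{Kk}m+\frac{Cm}B\cdot\frac{\chi^2k^2}{m^2}\Big)\le CB\sigma^2\|Px\|^2.$$

Lemma 2 now applies.

For (c), order $S$ so that $I_1,\dots,I_B$ are consecutive. Let $M^-$ and $M^+$ be the strictly lower and upper triangular parts of $PMP$, and let $\zeta=\xi-p$. Then

$$z_b^\top M\xi=\sum_{l\in I_b}(1-p_l)\xi_lM_{ll}+\sum_{l\in I_b}\zeta_l(M^-\xi)_l+\sum_{l\in I_b}\zeta_l(M^+\xi)_l+\sum_{l\in I_b}(p_l-\tilde p_l)(M\xi)_l.$$

We allow $\kappa B$ exceptional indices for each of the four sums.

The first sums are independent across $b$, with total variance at most $Kk\alpha^2$. By Lemma 2 they are within $C\alpha\sqrt{k/B}$ of their means, which were controlled above.

Call the second sum $Z_b$. Its terms are martingale differences in $l$. Let $\mathcal F_b$ be generated by the links in $I_1,\dots,I_b$, and let $\xi_{<b}$ be $\xi$ restricted to the blocks before $b$. Then

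$$\mathbb E(Z_b^2\mid\mathcal F_{b-1})\le\frac{2Kk}m\Big\{\sum_{l\in I_b}(M^-\xi_{<b})_l^2+\beta^2\,\mathbb E\Big(\sum_{l\in I_b}\xi_l\Big)^2\Big\}.$$

Consider the vector whose entries on each $I_b$ are those of $M^-\xi_{<b}$. It is a sum of $d$ columns of $PMP$, each with some entries replaced by zero, so its norm is at most $\beta d$. The expectations in the braces sum to at most $\mathbb Ed^2\le Ck^2$. On the event in (a), therefore,

$$\sum_b\mathbb E(Z_b^2\mid\mathcal F_{b-1})\le C\beta^2k^3/m\le CB\beta^2k^2\sigma^2.$$

Lemma 2 gives $|Z_b|\le C\beta k\sigma$ outside the exceptional indices. The third sum is treated in the same way, with the order reversed.

By Cauchy–Schwarz, on the event in (a) the squares of the fourth sums add up to at most

$$\frac{Cm}B\cdot\frac{\chi^2k^2}{m^2}\,\beta^2d^2\le CB\beta^2k^2\sigma^2.$$

At most $\kappa B$ of these sums can exceed a large constant times $\beta k\sigma$. ∎

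### S.3 Proof of Theorem 1

On $\mathcal E$ we have $\|Q_iP_i\Pi e_i\|_\infty\le Kh$, so the second bound follows from the first.

Fix $i$. Let $w$, $a$, $\bar a$ and $u=\delta w+a$ be the $i$th rows of $W_0$, $A$, $\bar A$ and $W$. Let $W^\circ$ be $W$ with row $i$ set to zero, so that $\Delta=e_iu^\top$. The matrix $I-W^\circ$ is invertible by M3. By M1 and M2, $W^\circ$ is independent of the links of $i$ and of the labels.

Put $g=\Pi^\circ e_i$ and $\gamma=\Pi e_i$. Since $\gamma=e_i+W\gamma$ and $\|W\|_\infty<1$, the largest absolute entry of $\gamma$ is $|\gamma_i|$. Hence $1=|\gamma_i-u^\top\gamma|\le2|\gamma_i|$. The resolvent identity gives $\gamma=g(1+u^\top\gamma)=g\gamma_i$. On $\mathcal E$, therefore, $\|g\|\le2K$.

Let $\mathcal E^\circ$ be the event that $\|g\|\le2K$ and that $Q^\circ$ exists with diagonal at most $100K^2h$. It is determined by $W^\circ$, and it contains $\mathcal E$ by Lemma 1. Condition on any $W^\circ$ in $\mathcal E^\circ$. This leaves the law of the links of $i$ and of the labels unchanged.

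We apply Lemma 3(a), together with:

- Lemma 3(b) for $x=Q^\circ e_l$, $1\le l\le N$, and for $x=Q^\circ\bar a$, all of which have $\|Px\|\le C\sqrt h$ by (S.1);
- Lemma 3(b) for $x=J^\circ g$, which has norm at most $2K$;
- Lemma 3(c) for $M=Q^\circ$, with $\alpha=Ch$ and $\beta=C\sqrt h$.

All these conclusions hold outside probability $CN^{-3}$. From now on, suppose that they hold and that $\mathcal E$ occurs.

Let $\phi=(I-QP)\gamma$, so that $\Gamma e_i=\delta\phi$ and $\|\phi\|_\infty\le2K$. The number $\theta=w^\top\Gamma e_i$ satisfies $|\theta|\le K/d+Kh\le1/4$. Identity (S.2) reads

$$Qz_b=D_b\,\Gamma e_i+Q^\circ z_b+\rho_b, \tag{S.4}$$

where

$$D_b=w^\top Q^\circ z_b,\qquad\rho_b=\phi\,(a^\top Q^\circ z_b)+Qu\,(g^\top J^\circ z_b).$$

Fix $j$. Discard the blocks that are exceptional for $Q^\circ e_j$, $Q^\circ\bar a$, $J^\circ g$ or $M$. Also discard those that are exceptional for $Q^\circ e_l$ at the positions $l$ where $a_l\ne\bar a_l$. These positions are random, but all $l$ were covered above. In total, at most $(s+7)\kappa B<B/2$ blocks are discarded.

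For each remaining block, the bounds $\|a-\bar a\|_1\le2$ and $\|Qu\|_\infty\le h$, together with (S.3), give

$$|e_j^\top Q^\circ z_b|+\|\rho_b\|_\infty\le C\sigma\sqrt h\le C\tau\nu. \tag{S.5}$$

Since $\operatorname{tr}(PQ^\circ)=T$, the centering term in Lemma 3(c) is at least

$$\frac{k(T-Q^\circ_{ii})}{2KmB}\ge\frac{k\nu}{4K}.$$

By (S.3) and R1, the remaining blocks therefore satisfy

$$D_b=\frac{z_b^\top Q^\circ\xi}d\ge\frac{k\nu}d\Big(\frac1{4K}-C\sqrt{\frac{\log N}k}-C\tau\Big)\ge\frac\nu{16K^2}. \tag{S.6}$$

Multiply (S.4) by $e_j^\top$ and by $w^\top$. Using (S.5) and (S.6),

$$\frac{e_j^\top Qz_b}{w^\top Qz_b}=\frac{\Gamma_{ji}D_b+O(\tau\nu)}{(1+\theta)D_b+O(\tau\nu)}=\frac{\Gamma_{ji}}{1+\theta}+O(\tau).$$

This holds for more than half of the blocks, so it holds for the median $\widehat R_{ji}$, uniformly in $j$. Since $\|w\|_1=1$, we get $1-w^\top\widehat Re_i=(1+\theta)^{-1}+O(\tau)$. Thus $\widehat\Gamma_{ji}=\Gamma_{ji}+O(\tau)$. A union bound over $i$ gives failure probability at most $CN^{-2}\le1/N$. ∎

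### S.4 Proof of Theorem 2

We work on $\mathcal E$ and assume the bounds of Theorem 1. The rest is deterministic. Put

$$\eta_r=\lambda_r/(2K^2)=2C_1\tau+2^{-r}Kh,$$

and suppose that

$$\|\widehat\Psi^{(r)}-\Psi\|_{\max}\le\eta_r. \tag{S.7}$$

This holds for $r=0$ by Theorem 1.

We have $\|X\|_1+\|W_0\|_1\le K(1+K)+K\le2K^2$. Hence each column of $X$ is feasible in (2.6), and the corresponding column of $\widehat X^{(r)}$ has no larger $\ell_1$ norm. It follows that

$$\|\Psi(\widehat X^{(r)}-X)\|_{\max}=\|\Psi(\widehat X^{(r)}-W_0)-I\|_{\max}\le2\lambda_r.$$

As $\|\Psi^{-1}\|_\infty=\|I-W\|_\infty/|\delta|\le2K$, we obtain

$$\|\widehat X^{(r)}-X\|_{\max}\le4K\lambda_r. \tag{S.8}$$

The diagonal entries of $X$ equal $1/\delta$, and $\|X\|_{\max}\le K$. Since $\lambda_r$ is small by R1, both estimators in (2.7) have error $O(\lambda_r)$. Taking $r=0$ proves (i).

For (ii), each column of $X$ has at most $n+1$ non-zero entries. The comparison of $\ell_1$ norms shows that the $\ell_1$ error off this support is at most the $\ell_1$ error on it. So (S.8) gives $\|\widehat X^{(r)}-X\|_1\le16Kn\lambda_r$.

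For small $c'$ this is at most $1/(2K)$, while $\|\Psi\|_1\le K$. A Neumann series shows that $\widehat X^{(r)}-W_0$ is invertible, with

$$\|(\widehat X^{(r)}-W_0)^{-1}-\Psi\|_1\le32K^3n\lambda_r.$$

By (2.5), $\Psi e_i=\Gamma e_i+Q_iP_i\Psi e_i$. Subtracting this from (2.8), and again taking $c'$ small,

$$\|\widehat\Psi^{(r+1)}-\Psi\|_{\max}\le C_1\tau+64K^5nh\,\eta_r\le C_1\tau+\eta_r/2=\eta_{r+1}.$$

Thus (S.7) holds for all $r$. For $r=\lceil\log_2T\rceil$ we have $2^{-r}h\le K/m\le K\tau$, so $\lambda_r=O(\tau)$. ∎

### S.5 Proof of Proposition 1

(a) By Chernoff's bound, all in-degrees and out-degrees are within $k/(8K)$ of $k$, outside probability $1/N$. Then $\|W_0\|_1\le1+1/(2K)$ and $\|W\|_1\le1-1/(2K)$, so $\|\Pi\|_1\le2K$.

For (b) and (c), note that $\|\Pi\|_\infty\le K$ by M3. On $\mathcal E_1(K)$ we also have

$$\|I-W\|^2\le\|I-W\|_1\|I-W\|_\infty\le5K.$$

(b) Condition on $(V,W)$ satisfying these two bounds. Outside probability $Ne^{-T/8}$, all rows of $U$ have squared norm at most $2KT$. All rows of $Y$ then have squared norm at most $CT$.

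Let $Y_S$ consist of the rows of $Y$ in a given pool. Its columns are independent Gaussian vectors with a common covariance at least $v_0I$, where $v_0=1/(5K^2)$. This remains true after right multiplication by an orthogonal matrix.

We use the distance argument of Sankar et al. (2006). Fix a unit vector $x\in\mathbb R^T$ and rotate it to the first coordinate. Then $1/\{x^\top(Y_S^\top Y_S)^{-1}x\}$ is the squared distance from the first column to the span of the others. Given the others, this is the squared norm of a Gaussian vector of dimension $m-T+1\ge m/2$, with covariance at least $v_0I$.

A noncentral chi-square variable stochastically dominates the central one. So the squared distance dominates $v_0$ times a chi-square variable with $m-T+1$ degrees of freedom, and it is at least $v_0m/4$ outside probability $e^{-m/32}$.

The unit sphere has a $1/4$-net of at most $9^T$ points. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net. Therefore $\|(Y_S^\top Y_S)^{-1}\|\le8/(v_0m)$ for all pools, outside probability $N9^Te^{-m/32}$. All leverages are then at most $CT/m$. By R1, the two failure probabilities sum to at most $1/N$.

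(c) Normalize so that $E^\top E=I$. Then $Y^\top Y\succeq I/(5K)$, and the rows of $Y$ have squared norm at most $K^3T/N$. ∎

### S.6 Proof of Theorem 3

*Upper bound.* Keep $T'=\min(T,\lfloor c''m\rfloor)$ periods, for a small $c''=c''(K,n)$. If $k\log N/T'$ exceeds a small constant, the estimator $\widehat A=0$ suffices.

Otherwise, write $E=V+U$ in distribution, with independent Gaussian parts whose columns have covariances $\Sigma-I/K$ and $I/K$. The rows of $V$ have squared norm at most $2KT'$ outside probability $Ne^{-T'/8}$. Parts (a) and (b) of Proposition 1, applied conditionally on $V$, give $\mathbb P(\mathcal E)\ge1-O(1/N)$ after enlarging $K$.

Apply Theorem 2(ii) with $s=0$ and $\chi=0$, and truncate the entries of the estimate to $[-1,1]$. The risk is $O(\sqrt{k\log N/T'}+1/N)$, which is of the stated order.

*Lower bound for $T\le m$.* We use the following form of Fano's inequality. Suppose $v$ is uniform on $N'$ values, and the law of the data given $v$ always has Kullback–Leibler divergence at most $D$ from one reference law. Then every estimator of $v$ errs with probability at least $1-(D+\log2)/\log N'$.

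Take $\delta=1/4$. Choose $N'\ge N/3$ disjoint pairs of units, each inside a stratum. For a pair $v=\{i,j\}$ with $i<j$, and for $0<a\le1/4$, put

$$A_v=a(e_ie_j^\top-e_je_i^\top),\qquad\Theta_v=I-A_v,$$

$$\Sigma_v=\Theta_v\Theta_v^\top=I+a^2(e_ie_i^\top+e_je_j^\top).$$

These parameters lie in $\mathcal P$, and $\Sigma_v$ is diagonal. Under them, $L_vy_t$ is standard normal, where $L_v=I-\delta\Theta_v^{-1}W_0$. As the reference law, take the one under which $L_0y_t$ is standard normal, where $L_0=I-\delta W_0$.

With probability at least $2/3$, all $d_i\ge k/2$ and $\|W_0\|_1\le2$. Condition on such a $W_0$. Then $\|W_0\|\le\sqrt2$ and $\|\Theta_v^{-1}\|\le1$, so $\|L_v^{-1}\|\le2$. Moreover, $\|A_vW_0\|_F^2=a^2(d_i^{-1}+d_j^{-1})\le4a^2/k$. Hence

$$L_0L_v^{-1}=I+F,\qquad F=\delta\Theta_v^{-1}A_vW_0L_v^{-1},\qquad\|F\|_F\le a/\sqrt k.$$

Using $|\operatorname{tr}F^r|\le\|F\|_F^r$ for $r\ge2$, the divergence for one period is

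$$\tfrac12\|F\|_F^2+\operatorname{tr}F-\log\det(I+F)\le2\|F\|_F^2\le2a^2/k.$$

For a panel of $q$ periods, choose

$$a=\min\Big\{\frac14,\ \sqrt{\frac{k\log N'}{8q}}\Big\}.$$

Fano's inequality gives conditional error probability at least $1/2$, and so unconditional error probability at least $1/3$. An estimate at distance less than $a/2$ from $A_v$ in $\|\cdot\|_{\max}$ determines $v$. The maximal risk is therefore at least $a/6$. Taking $q=T$ proves the claim.

*Lower bound for $T>m$.* Take $q=64m$ above. Let $Z$ be an $N\times q$ standard Gaussian matrix, independent of $v$ and $W_0$. Let $\Lambda$ be the block diagonal part of $ZZ^\top/q$, with blocks given by the strata. Draw the covariance of the shocks as $\Sigma=\Theta_v\Lambda\Theta_v^\top$.

The singular values of an $m\times q$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt q$, outside probability $2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Take $t=\sqrt m$. Then the eigenvalues of $\Sigma$ lie in $[1/2,2]$ outside probability $2Ne^{-m/2}\le1/12$, and in that case the parameters lie in $\mathcal P$.

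The matrix $L_v$ is block diagonal. So the covariance $L_v^{-1}\Lambda L_v^{-\top}$ of $y_t$ is the block diagonal part of

$$(L_v^{-1}Z)(L_v^{-1}Z)^\top/q.$$

But $L_v^{-1}Z$ is a panel of $q$ periods from the first construction. A panel of any length from the present construction can thus be simulated from it without knowing $v$.

Every estimator of $v$ therefore still errs with probability at least $1/3$. Removing the draws outside $\mathcal P$ leaves probability at least $1/4$. The maximal risk over $\mathcal P$ is at least $a/8$. ∎

### S.7 Proof of Theorem 4

Outside probability $N^{-2}$, all degrees are at most $k+k/(2K)$. Call this event $\mathcal D$.

Fix $i$ in a stratum $S$, and let $w$ be row $i$ of $W_0$. Delete the expert links at $i$, so that $\Delta=\delta(e_iw^\top+we_i^\top)$. On $\mathcal D$, the absolute row and column sums of $W$ and $W^\circ$ are at most $1-1/(2K)$. Hence $\|\Pi\|\le2K$ and $\|\Pi^\circ\|\le2K$. Also $\|\delta w\|_1\le1$, so Lemma 1 applies on $\mathcal E\cap\mathcal D$.

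As in Section S.3, condition on any $W^\circ$ for which $\|\Pi^\circ\|\le2K$ and the diagonal of $Q^\circ$ is at most $100K^2h$. The links at $i$ remain independent Bernoulli variables, so Lemma 3 applies with $\chi=0$.

Put $G=\delta(I-QP)\Pi$ and $M=\delta J^\circ\Pi^\circ$. For $l\in S$ we have $Ge_l=\Gamma e_l$. On $\mathcal E\cap\mathcal D$, identity (S.2) gives

$$e_j^\top Qz_b=\Gamma_{ji}\,w^\top Q^\circ z_b+Q_{ji}\,z_b^\top Mw+\Big\{e_j^\top Q^\circ z_b+(Gw)_j\,e_i^\top Q^\circ z_b+(Qw)_j\,z_b^\top Me_i\Big\}.$$

Here $|(Gw)_j|\le C$ and $|(Qw)_j|\le2h$. Apply Lemma 3(b) to $Q^\circ e_j$, $Q^\circ e_i$ and $Me_i$. Apply Lemma 3(c) to $Q^\circ$, and to $M$ with $\alpha=\beta=2K$. At most $11\kappa B<B/2$ blocks are exceptional.

On the other blocks, (S.3) shows that the term in braces is $O(\tau_u\nu)$. It also gives

$$w^\top Q^\circ z_b=(1-k/m)\,\nu+O(\tau_u\nu),$$

$$Q_{ji}\,z_b^\top Mw=(1-k/m)\,\nu\,Q_{ji}\,\frac{\operatorname{tr}M}T+O(\tau_u\nu).$$

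In both lines, the omitted diagonal term $l=i$ contributes $O(\nu/m)$.

Let $J=P-PQP$ and $t_S=\sum_{l\in S}\Gamma_{ll}=\delta\operatorname{tr}(J\Pi)$. The matrices $\Pi-\Pi^\circ$ and $Y-Y^\circ$ have rank at most two. The column spaces of $PY$ and $PY^\circ$ therefore share a subspace of dimension at least $T-2$, so $J-J^\circ$ has rank at most four. Since $J$, $J^\circ$, $\Pi$ and $\Pi^\circ$ have bounded norms, $|\operatorname{tr}M-t_S|\le C$.

Take medians, and then a union bound over $i$ and $j$. Outside probability $CN^{-2}$, on $\mathcal E\cap\mathcal D$,

$$\widetilde R_{ji}=\Gamma_{ji}+Q_{ji}\,t_S/T+O(\tau_u).$$

Summing over $j=i\in S$ and using $\operatorname{tr}(PQ)=T$ gives

$$\sum_{l\in S}\widetilde R_{ll}=2t_S+O(m\tau_u).$$

As $|Q_{ji}|\le KT/m$, formula (3.2) yields $\widehat\Gamma_{ji}=\Gamma_{ji}+O(\tau_u)$. This is the conclusion of Theorem 1. Section S.4 then applies unchanged, since $\|W\|_\infty\le1$ on $\mathcal D$. ∎
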